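# Boosting the Confidence of Matrix Estimators without a Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median trick turns an estimator that is usually accurate into one that is accurate with high probability. It applies when the loss is a metric, and also when the loss is a convex sum over fixed coordinates. Several standard losses for covariance matrices and quantum states are neither. We determine exactly which spectral Bregman losses on positive definite matrices admit a median trick with a dimension-free approximation factor. Two scalar conditions are necessary and sufficient: the loss is locally symmetric up to a constant, and an error by a factor of two never costs much more on a small eigenvalue than on a large one. Stein's loss and quantum relative entropy qualify. The Gaussian score matching loss and the reversed quantum relative entropy do not. When the conditions hold, any success probability above one half can be boosted. When they fail, a single bad candidate in an arbitrarily long list defeats every procedure.

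## 1. Introduction

Under heavy tails, it is often easy to build an estimator that is accurate with probability $2/3$, and much harder to build one that is accurate with probability $1-\delta$. A general remedy is to run the first estimator on $O(\log(1/\delta))$ disjoint subsamples and combine the resulting candidates. This needs no further access to the data, so whether it works depends only on the loss.

Hsu and Sabato (2016) give two ways to combine candidates. The first, which builds on Nemirovsky and Yudin (1983), selects a central candidate in an arbitrary metric space. They call this task *Robust Distance Approximation*, and apply it to regression and to covariance estimation in the spectral norm. The second needs no metric: for scalar predictions, the pointwise median is good for every convex loss.

Matrix losses such as Stein's loss and the von Neumann divergence fall between these two cases. They are not comparable to any power of a metric. They are sums of scalar losses over the eigenvectors of the estimate, so the pointwise median would apply if the candidates had the same eigenvectors. Independent estimates rarely do. We therefore ask: *for which losses does the median survive the absence of a common eigenbasis?*

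This work answers the question for all spectral Bregman losses on the positive definite cone. The answer is not visible in the commuting case, where every such loss has a median. For instance, estimates of a centered Gaussian can be combined into a single Gaussian if the error is measured by Kullback–Leibler divergence, but not if it is measured by Fisher divergence. Among the $\beta$-divergences, Stein's loss lies exactly on the boundary.

Earlier black-box guarantees for matrices rely on a metric. Minsker (2015) treats Banach spaces, and Kim, Park and Bhattacharya (2025) treat curved spaces, including the affine-invariant and Bures–Wasserstein geometries. Passing from a metric to a divergence has a price. For quantum relative entropy, the comparison of Flammia and O'Donnell (2024, Theorem 2.32) loses the logarithm of the inverse of the smallest eigenvalue. In stochastic optimization, Davis et al. (2021) make the price polylogarithmic in the condition number by solving additional proximal problems. Matrix medians based on divergences have also been proposed as robust summaries (e.g., Ono and Peng, 2022), but we know of no approximation guarantee for them of the kind considered here. Our factors depend on neither the dimension nor the spectrum, and to our knowledge the classification question has not been raised before.

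## 2. Overview of Main Results

### 2.1 Preliminaries

Let $\mathbb P_d$ be the set of real $d\times d$ positive definite matrices, ordered by $\preceq$. All proofs also apply to complex Hermitian matrices. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\operatorname{avg}$ for a uniform average, and $\log_+=\max\{\log,0\}$.

Let $f:(0,\infty)\to\mathbb R$ be differentiable and strictly convex. The *spectral Bregman loss* of an estimate $B$ of a target $A$ is
$$D_f(A,B):=\operatorname{tr}\big[f(A)-f(B)-f'(B)(A-B)\big].$$
Let $\mu$ be the Stieltjes measure of $f'$, which has no atoms. Let $[x,y]$ denote the interval between $x$ and $y$, in either order. For scalars,
$$D_f(x,y)=\int_{[x,y]}|w-x|\,\mu(dw).$$

If $X$ and $Y$ have orthonormal eigenpairs $(x_a,u_a)$ and $(y_b,v_b)$, and $\kappa$ is a function of two variables, put
$$\langle\kappa\rangle(X,Y):=\sum_{a,b}(u_a^\top v_b)^2\,\kappa(x_a,y_b).$$
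Expanding the traces gives two standard identities (see Kulis et al., 2009):
$$D_f(X,Y)=\langle D_f\rangle(X,Y),\tag{1}$$
$$D_f(A,B)=D_f(A,M)+D_f(M,B)+\operatorname{tr}\big[(f'(M)-f'(B))(A-M)\big].\tag{2}$$

The *dual mean* of matrices $B_i$ with probability weights $\pi_i$ is the matrix $M$ with $f'(M)=\sum_i\pi_if'(B_i)$. Its spectrum lies in any interval that contains the spectra of all the $B_i$. By (2),
$$\sum_i\pi_iD_f(A,B_i)=D_f(A,M)+\sum_i\pi_iD_f(M,B_i).\tag{3}$$
Similarly (Banerjee et al., 2005), if $\bar A=\operatorname{avg}_jA_j$, then
$$\operatorname{avg}_jD_f(A_j,B)=D_f(\bar A,B)+\operatorname{avg}_j\operatorname{tr}f(A_j)-\operatorname{tr}f(\bar A).\tag{4}$$

### 2.2 Robust Approximation for Matrix Losses

Fix $\alpha\in(0,\frac12)$ and candidates $W=(B_1,\dots,B_k)$. Call $I\subseteq[k]$ an *$\alpha$-majority* if $|I|>(\frac12+\alpha)k$. Let $\Delta_W(A,\alpha)$ be the least $r$ such that $D_f(A,B_i)\le r$ on some $\alpha$-majority. The next definition is that of Hsu and Sabato, with the loss in place of the metric.

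**Definition 1.** $D_f$ *admits robust approximation with factor $C_\alpha<\infty$* if for all $d$, $k$ and $W\in\mathbb P_d^k$ there is $\hat B\in\mathbb P_d$ such that $D_f(A,\hat B)\le C_\alpha\Delta_W(A,\alpha)$ for every $A\in\mathbb P_d$.

The characterization uses two conditions, with a parameter $K\ge1$.

**Condition 1.** For all $0<h\le x/2$,
$$\frac1K\le\frac{f'(x+h)-f'(x)}{f'(x)-f'(x-h)}\le K.$$

**Condition 2.** The function $\ell(x):=x\,(f'(2x)-f'(x))$ satisfies $\ell(x)\le K\ell(y)$ whenever $x\le y$.

Condition 1 is a local form of the quasisymmetry condition of Beurling and Ahlfors (1956). Under it, $\ell(x)$ is comparable to $D_f(2x,x)$, the cost of an error by a factor of two at scale $x$.

**Theorem 2.** *The following are equivalent.*

*(a) $D_f$ admits robust approximation for some $\alpha\in(0,\frac12)$.*

*(b) Conditions 1 and 2 hold for some $K$.*

*(c) There is a constant $C$ such that for all $\alpha$, $d$, $k$ and $W$, some $\hat B\in\mathbb P_d$ satisfies*
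$$D_f(A,\hat B)\le\frac C\alpha\operatorname{avg}_{i\in I}D_f(A,B_i)\quad\text{for every $A$ and every $\alpha$-majority $I$.}\tag{5}$$

*The constant $C$ depends only on $K$.*

Clearly (c) implies (a). Sections 3–5 show that (b) implies (c). Section 6 shows that (a) implies (b), and that the order $1/\alpha$ cannot be improved in general. Table 1 lists examples.

| Loss | $f$ | Robust approximation |
|---|---|---|
| Squared Frobenius norm | $x^2$ | Yes (a squared metric) |
| Von Neumann divergence $D_{\rm vN}(A,B)$ | $x\log x$ | Yes |
| Stein's loss $D_{\rm St}(A,B)$ | $-\log x$ | Yes |
| $\beta$-divergence | $f''(x)=x^{\beta-2}$ | If and only if $\beta\ge0$ |
| Score matching loss $\operatorname{tr}[A(A^{-1}-B^{-1})^2]$ | $1/x$ | No |
| Reversed divergence $D_{\rm vN}(B,A)$ | $e^x$, on logarithms | No (Remark 13) |

*Table 1: Consequences of the characterization. Up to scaling, Stein's loss and the score matching loss are the Kullback–Leibler and Fisher divergences between $N(0,A)$ and $N(0,B)$. On matrices of unit trace, $D_{\rm vN}$ is the quantum relative entropy.*

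### 2.3 Applications and Extensions

Suppose the candidates are independent, and each has $D_f(A,B_i)\le\varepsilon$ with probability at least $2/3$. By Hoeffding's inequality,
$$\Pr\big[\Delta_W(A,\tfrac1{12})\le\varepsilon\big]\ge1-e^{-k/72}.\tag{6}$$
Under Conditions 1 and 2, $\lceil72\log(1/\delta)\rceil$ candidates therefore give loss $O(\varepsilon)$ with probability $1-\delta$, without knowledge of $\varepsilon$. Section 7 gives a simple polynomial-time procedure for the von Neumann divergence, and applications to heavy-tailed covariance estimation and to matrix-valued prediction.

## 3. The Core Techniques

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities, between numbers or matrices, that hold up to constants depending only on the constants in the hypotheses.

### 3.1 Warm-up: Commuting Candidates

Suppose the candidates share an eigenbasis. Let $\hat B$ have the same eigenbasis, and let each of its eigenvalues be a median $\hat y$ of the corresponding eigenvalues $y_1,\dots,y_k$. The scalar loss $D_f(x,y)$ grows as $y$ moves away from $x$. Hence $D_f(x,\hat y)\le D_f(x,y_i)$ for at least $k/2$ indices, and at least $|I|-k/2$ of these lie in $I$. By (1), inequality (5) holds with the factor $1+\frac1{2\alpha}$, for every $f$. This is the argument of Hsu and Sabato (2016, Section 8).

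### 3.2 An Upper Quantile for Matrices

Stein's loss charges linearly for underestimation and only logarithmically for overestimation. This suggests starting from a reasonable matrix $S_0$ and inflating it until few candidates exceed it. The next lemma does so in all directions at once. Define
$$H(S_0,S):=\sum_a\log_+(\lambda_a/200),$$
where the $\lambda_a$ are the eigenvalues of $S_0^{-1}S$.

**Lemma 3.** *For $S_0,S_1,\dots,S_n\in\mathbb P_d$ there is $S\succeq S_0$ such that*

*(i) $\log\det S-\log\det S_0\le\alpha^{-1}\operatorname{avg}_{i\in[n]}H(S_0,S_i)$;*

*(ii) $S^{-1}\preceq400\operatorname{avg}_{i\in J}S_i^{-1}$ for every $J\subseteq[n]$ with $|J|\ge2\alpha n$.*

**Proof.** The statement is invariant under congruence, so assume $S_0=\mathrm{Id}$. Let $Z_i$ be the positive part of $S_i/200-\mathrm{Id}$. Then $S_i\preceq200(\mathrm{Id}+Z_i)$ and $\log\det(\mathrm{Id}+Z_i)=H(S_0,S_i)$. Let $S$ minimize
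$$F(X):=\operatorname{avg}_i\log\det(X+Z_i)-(1-\alpha)\log\det X\qquad\text{over }X\succeq\mathrm{Id}.$$
Since $F(X)\ge\alpha\log\det X$, a minimizer exists, and $F(S)\le F(\mathrm{Id})$ gives (i).

Every positive semidefinite direction is feasible at $S$, so $\nabla F(S)\succeq0$. That is,
$$\operatorname{avg}_i\big[S^{-1}-(S+Z_i)^{-1}\big]\preceq\alpha S^{-1}.$$
Each bracket is positive semidefinite, so their average over $J$ is at most $S^{-1}/2$. Thus $S^{-1}\preceq2\operatorname{avg}_{i\in J}(S+Z_i)^{-1}$, and (ii) follows from $S+Z_i\succeq S_i/200$. ∎

The objective $F$ is a skewed and constrained form of the one that defines the S-divergence mean (Sra, 2016).

### 3.3 A Triangle Inequality for the Symmetric Part

Condition 1 implies that, for each fixed integer $m$,
$$\mu[a,b]\lesssim\mu(J)\quad\text{if $b\le ma$ and $J\subseteq[a,b]$ is an interval of length at least $(b-a)/m$.}\tag{7}$$
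To see this, cut $[a,b]$ into $2m$ equal pieces. One of them lies in $J$, and adjacent pieces have comparable mass.

We measure the symmetric part of the loss by
$$p(x,y):=\int_{[x,y]}\min\{w,|x-y|\}\,\mu(dw).$$

**Lemma 4.** *Under Condition 1, $\langle p\rangle(X,Z)\lesssim D_f(X,Y)+D_f(Y,Z)$ for all $X,Y,Z\in\mathbb P_d$.*

**Proof.** Let $q(x,y):=\int_{[x,y]}\min\{|w-x|,|w-y|\}\,\mu(dw)$, so that $q\le D_f$.

We first show that $p\lesssim q$. If the endpoints of $[x,y]$ have ratio more than $2$, cut it into pieces $[a,b]$ with $\sqrt2\le b/a\le2$. Otherwise leave it as one piece. On each piece the integrand of $p$ is at most $4(b-a)$, and on its middle third the integrand of $q$ is at least $(b-a)/3$. Now apply (7).

Next, for $0<h<w$, consider the spectral projections $P=\mathbb 1\{X\le w-h\}$, $Q=\mathbb 1\{Y>w\}$ and $R=\mathbb 1\{Z\ge w+h\}$. Since $PR=PQR+P(\mathrm{Id}-Q)R$,
$$\|PR\|_F^2\le2\|PQ\|_F^2+2\|(\mathrm{Id}-Q)R\|_F^2.$$
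Integrate with respect to $dh\,\mu(dw)$. The left side becomes the part of $\langle q\rangle(X,Z)$ that comes from pairs of eigenvalues $x<z$. The two squared norms on the right become $\langle\kappa_1\rangle(X,Y)$ and $\langle\kappa_2\rangle(Y,Z)$, where
$$\kappa_1(x,y)=\mathbb 1\{x<y\}\int_x^y(w-x)\,\mu(dw),\qquad\kappa_2(y,z)=\mathbb 1\{y<z\}\int_y^z\min\{w,z-w\}\,\mu(dw).$$
Both functions are at most $p$. The pairs $x>z$ are handled by exchanging $X$ and $Z$. Hence $\langle q\rangle(X,Z)\lesssim\langle p\rangle(X,Y)+\langle p\rangle(Y,Z)$, and the lemma follows from $p\lesssim q\le D_f$ and (1). ∎

## 4. Losses of Logarithmic Type

In this section we prove (5) for losses that resemble Stein's loss above some scale $t$. Section 5 shows that every loss satisfying the two conditions is a sum of these.

### 4.1 Preliminaries

Fix $N\ge2$. Let $g$ be differentiable and strictly convex, and let $\nu$ be the Stieltjes measure of $g'$. We say that $g$ is of *logarithmic type with shift $t\ge0$* if it satisfies Condition 1 and
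$$\nu[x,2x]\asymp\frac{x^{N-1}}{(x+t)^N}\qquad(x>0).\tag{8}$$
For example, $-\log x$ has shift $0$. Constants in this section may depend on $N$, but never on $t$. Write $D=D_g$, $\tilde x=x+t$ and $\tilde X=X+t\,\mathrm{Id}$, and define $p$ using $\nu$.

Sum (8) over the scales $2^jx$, $j\ge0$. The terms grow geometrically up to scale $t$ and decay geometrically beyond it, so $\nu[x,\infty)\asymp1/\tilde x$. Adding a linear function to $g$ does not change $D$, so we may assume that $g'(\infty)=0$. Then
$$-g'(X)\asymp\tilde X^{-1}.\tag{9}$$

**Lemma 5.** *For all $x,y>0$,*
$$\frac{\tilde x}{\tilde y}\,\mathbb 1\{\tilde x\ge4\tilde y\}\ \lesssim\ D(x,y)\ \lesssim\ p(x,y)+\frac{\tilde x}{\tilde y}\,\mathbb 1\{\tilde x\ge64\tilde y\}.$$

**Proof.** If $\tilde x\ge4\tilde y$, then $x-2\tilde y\ge\tilde x-3\tilde y\ge\tilde x/4$. Hence $D(x,y)\ge(\tilde x/4)\,\nu[\tilde y,2\tilde y]\gtrsim\tilde x/\tilde y$.

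For the upper bound, $x\le y$ gives $D(x,y)\le p(x,y)$ directly. If $x>y$, then $D(x,y)\le(x-y)\nu[y,x]\lesssim\tilde x/\tilde y$, so we may assume $\tilde x<64\tilde y$. There are two cases.

- If $x\le128y$, then $(x-y)\nu[y,x]\le128\,p(x,y)$.
- Otherwise $x<64y+64t\le x/2+64t$, so $x\le128t$. Summing (8) over the scales below $x$ gives $\nu(0,x]\lesssim\nu[x/2,x]\le2p(x,y)/x$. ∎

The asymmetric part of the loss is carried by the matrix $V=\tilde X^{1/2}\tilde Y^{-1/2}$. Its entries in the two eigenbases are $(u_a^\top v_b)\sqrt{\tilde x_a/\tilde y_b}$. Let $E_i(X)$ be the spectral projection of $\tilde X$ for $[4^i,4^{i+1})$, and put
$$V_0:=\sum_{i\le j+1}E_i(X)\,V\,E_j(Y),\qquad V_1:=V-V_0.$$

**Lemma 6.** *We have $\|V_0\|\le8$ and $\|V_1\|_F^2\lesssim D(X,Y)$. Moreover, the number of eigenvalues of $\tilde Y^{-1}\tilde X$ that are at least $81$ is $\lesssim D(X,Y)$.*

**Proof.** The block $(i,j)$ has norm at most $2^{i-j+1}$. Blocks with the same value of $i-j$ have orthogonal domains and orthogonal ranges, so $\|V_0\|\le\sum_{l\le1}2^{l+1}=8$. All entries of $V_1$ come from pairs with $\tilde x_a\ge4\tilde y_b$, so the second claim follows from Lemma 5 and (1).

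The eigenvalues of $\tilde Y^{-1}\tilde X$ are the squared singular values of $V$. By Weyl's inequality, if $V$ has $r$ singular values of at least $9$, then $V_1$ has $r$ singular values of at least $1$. Thus $r\le\|V_1\|_F^2$. ∎

### 4.2 Two Comparison Inequalities

The metric argument for robust approximation passes from one plausible target to another through a candidate that is close to both. The next lemma permits the same step, provided that the output dominates the shared candidate.

**Lemma 7.** *Let $c\ge1$ and $\tilde Y\preceq c\tilde Z$. For all $A,A'\in\mathbb P_d$, with a constant that may depend on $c$,*
$$D(A,Z)\lesssim D(A,Y)+D(A',Y)+D(A',Z).$$

**Proof.** We first show that there is $C_c\ge1$ such that, whenever $\tilde Y\preceq c\tilde Z$,
$$D(X,Z)\le C_c\big(D(X,Y)+D(Y,Z)\big)\qquad\text{for all }X.\tag{10}$$
Split $V=\tilde X^{1/2}\tilde Y^{-1/2}$ and $U=\tilde Y^{1/2}\tilde Z^{-1/2}$ as in Lemma 6, and note that $\|U\|^2\le c$. We have
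$$\tilde X^{1/2}\tilde Z^{-1/2}=V_0U_0+V_0U_1+V_1U.$$
Since $E_i(X)V_0U_0E_l(Z)=0$ for $i>l+2$, the first term contributes nothing to the entries with $\tilde x\ge64\tilde z$. The sum of the squares of these entries is therefore at most
$$\|V_0U_1+V_1U\|_F^2\le128\|U_1\|_F^2+2c\|V_1\|_F^2\lesssim D(X,Y)+D(Y,Z).$$
This bounds the contribution to $D(X,Z)$ of the second term in the upper bound of Lemma 5. Lemma 4 bounds that of the first, which proves (10).

It remains to bound $D(Y,Z)$. Let $Y_\theta$ be the dual mean of $Y$ and $Z$ with weights $1-\theta$ and $\theta$. By (9), $\tilde Y_\theta\preceq c'\tilde Z$ for some $c'$ that does not depend on $\theta$. Applying (3) with the targets $Y$ and $A'$ gives
$$D(Y,Y_\theta)\le\theta D(Y,Z),\qquad\theta D(Y_\theta,Z)\le D(A',Y)+D(A',Z).$$
By (10) for the triple $(Y,Y_\theta,Z)$,
$$D(Y,Z)\le C_{c'}\,\theta D(Y,Z)+C_{c'}\,\theta^{-1}\big(D(A',Y)+D(A',Z)\big).$$
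Choosing $\theta=1/(2C_{c'})$ yields $D(Y,Z)\lesssim D(A',Y)+D(A',Z)$. Substitute this into (10) with $X=A$. ∎

The second comparison relates the loss to the determinants in Lemma 3.

**Lemma 8.** *(i) If $X\preceq Y$, then $D(X,Y)\lesssim\log\det\tilde Y-\log\det\tilde X$.*

*(ii) For all $X,Y\in\mathbb P_d$, $H(\tilde X,\tilde Y)\lesssim D(X,Y)$.*

**Proof.** Let $X_s=X+s(Y-X)$ and $\varphi(s)=\operatorname{tr}g(X_s)$. This is a convex function with $\varphi'(s)=\operatorname{tr}[g'(X_s)(Y-X)]$, and
$$D(X,Y)=\varphi(0)-\varphi(1)+\varphi'(1)=\int_0^1s\,d\varphi'(s).$$

(i) By (9), $0\le-\varphi'(s)\lesssim\operatorname{tr}[\tilde X_s^{-1}(Y-X)]=\frac d{ds}\log\det\tilde X_s$. Integrate, and use $D(X,Y)\le\varphi(0)-\varphi(1)$.

(ii) Let $s_j=162^{-j}$ for $j\ge0$. Then
$$\sum_jD(X_{s_j},X_{s_{j+1}})=\sum_j\int_{s_{j+1}}^{s_j}(s_j-s)\,d\varphi'(s)\le162\,D(X,Y).$$
Each eigenvalue $\lambda$ of $\tilde X^{-1}\tilde Y$ gives the eigenvalue
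$$\frac{1+s_j(\lambda-1)}{1+s_{j+1}(\lambda-1)}$$
of $\tilde X_{s_{j+1}}^{-1}\tilde X_{s_j}$, and this is at least $81$ when $\lambda-1\ge162^{j+1}$. Let $n(\lambda)$ be the number of $j\ge0$ with $\lambda-1\ge162^{j+1}$. By Lemma 6, $\sum_\lambda n(\lambda)\lesssim D(X,Y)$. Finally, $\lambda\le200\cdot162^{n(\lambda)}$, so $\log_+(\lambda/200)\le n(\lambda)\log162$. ∎

### 4.3 Trimming and Inflating

Write $B_I$ for the dual mean of $\{B_i:i\in I\}$ with uniform weights. The first step of our procedure is the analogue for $D$ of least trimmed squares (Rousseeuw, 1984).

> **Algorithm 1: Trim and inflate**
>
> **input** Candidates $B_1,\dots,B_k$, margin $\alpha$, a loss $D$ of logarithmic type with shift $t$.
>
> 1. Choose an $\alpha$-majority $I_0$ that minimizes $\operatorname{avg}_{i\in I}D(B_I,B_i)$, and set $A_0:=B_{I_0}$.
> 2. Apply Lemma 3 to $S_0=\tilde A_0$ and the matrices $\tilde B_i$, $i\in I_0$, to obtain $S$.
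> 3. Return $\hat B:=S-t\,\mathrm{Id}$.

**Theorem 9.** *The output of Algorithm 1 satisfies (5) for the loss $D$, with $C$ independent of $t$. If all candidates have spectrum in $[a,b]$, then $\hat B$ has spectrum in $[a,b']$, where $b'=2b(b/a)^{d/\alpha}$.*

**Proof.** Fix $A$ and an $\alpha$-majority $I$, and let $\varepsilon=\operatorname{avg}_{i\in I}D(A,B_i)$. By (3) and the choice of $I_0$, we have $\operatorname{avg}_{i\in I_0}D(A_0,B_i)\le\varepsilon$. Lemmas 8(i), 3(i) and 8(ii), in this order, give
$$D(A_0,\hat B)\lesssim\varepsilon/\alpha.$$
The set $J=I\cap I_0$ has more than $2\alpha k$ elements. Hence (3) gives
$$D(A,B_J)\le\frac\varepsilon{2\alpha},\qquad D(A_0,B_J)\le\frac\varepsilon{2\alpha}.$$
By (9) and Lemma 3(ii), $\tilde B_J^{-1}\gtrsim\operatorname{avg}_{i\in J}\tilde B_i^{-1}\gtrsim S^{-1}$. So $\tilde B_J\preceq cS$ for a constant $c$ that does not depend on $\alpha$. Lemma 7 with $Y=B_J$, $Z=\hat B$ and $A'=A_0$ now gives $D(A,\hat B)\lesssim\varepsilon/\alpha$.

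For the spectrum, note that $\hat B\succeq A_0\succeq a\,\mathrm{Id}$. If $t\ge b$, then every $H(\tilde A_0,\tilde B_i)$ vanishes, so $\hat B=A_0$. If $t<b$, then $H(\tilde A_0,\tilde B_i)\le d\log(b/a)$. All eigenvalues of $\tilde A_0^{-1}S$ are at least $1$, so Lemma 3(i) gives $S\preceq(b/a)^{d/\alpha}\tilde A_0\preceq b'\,\mathrm{Id}$. ∎

## 5. General Spectral Losses

We now split a general loss by scale, run Algorithm 1 on each part, and merge the results.

**Lemma 10.** *Suppose $f$ satisfies Conditions 1 and 2. Then $\mu=\sum_tc_t\nu_t$ for countably many shifts $t$ and weights $c_t\ge0$, where $\nu_t$ is the measure of a function $g_t$ of logarithmic type with shift $t$. The exponent $N$ and all implied constants depend only on $K$.*

**Proof.** Let $L(x)=\sup_{y\le x}\ell(y)$. This function is nondecreasing, and $\ell\le L\le K\ell$. By (7), $L(2x)\le\Gamma L(x)$ for some $\Gamma=\Gamma(K)$. Choose $N\ge2$ with $2^N\ge2\Gamma$.

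Use the shifts $0$ and $2^j$, $j\in\mathbb Z$, with $c_0=\inf L$ and $c_{2^j}=L(2^j)-L(2^{j-1})$. Then $L(x)/\Gamma\le\sum_{t\le x}c_t\le L(x)$. Define
$$\Lambda(x):=\sum_tc_t\Big(\frac x{x+t}\Big)^N.$$
The terms with $t\le x$ sum to a value between $2^{-N}L(x)/\Gamma$ and $L(x)$. For $j\ge0$, those with $2^jx<t\le2^{j+1}x$ sum to at most $2^{-jN}\Gamma^{j+1}L(x)\le2^{-j}\Gamma L(x)$. Hence $\Lambda\asymp L\asymp\ell$. Set
$$\nu_t(dx):=\Big(\frac x{x+t}\Big)^N\frac{\mu(dx)}{\Lambda(x)}.$$
Then $\sum_tc_t\nu_t=\mu$. The density of $\nu_t$ with respect to $\mu$ varies by a bounded factor on each interval $[x/2,2x]$, uniformly in $t$. So $\nu_t$ inherits Condition 1, and (8) follows from $\mu[x,2x]=\ell(x)/x$. ∎

**Proof that (b) implies (c) in Theorem 2.** By Lemma 10 and (1), $D_f=\sum_tc_tD_{g_t}$. Let $\hat B_t$ be the output of Algorithm 1 for $D_{g_t}$. By Theorem 9, all these matrices have spectrum in one interval $[a,b']$. Therefore
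$$M:=\sum_tc_t\big(g_t'(\hat B_t)-g_t'(a)\,\mathrm{Id}\big)$$
converges, and $0\preceq M\preceq\mu[a,b']\,\mathrm{Id}$. Define $\hat B\in\mathbb P_d$ by $f'(\hat B)=f'(a)\,\mathrm{Id}+M$. Equivalently,
$$\sum_tc_t\big(g_t'(\hat B)-g_t'(\hat B_t)\big)=0.$$
Apply (2) to each $D_{g_t}(A,\hat B_t)$ with the intermediate point $\hat B$, and sum with the weights $c_t$. The trace terms cancel, so for every $A$ and every $\alpha$-majority $I$,
$$D_f(A,\hat B)\le\sum_tc_tD_{g_t}(A,\hat B_t)\le\frac C\alpha\sum_tc_t\operatorname{avg}_{i\in I}D_{g_t}(A,B_i)=\frac C\alpha\operatorname{avg}_{i\in I}D_f(A,B_i).\qquad∎$$

## 6. Lower Bounds

### 6.1 Necessity of the Two Conditions

The following theorem shows that (a) implies (b) in Theorem 2, since $k-1$ indices form an $\alpha$-majority when $k$ is large.

**Theorem 11.** *Suppose there is no $K$ for which Conditions 1 and 2 both hold. Then for every $k\ge3$ and $C\ge1$ there are $\varepsilon>0$ and $A_1,\dots,A_k,B_1,\dots,B_k\in\mathbb P_k$ such that*
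$$D_f(A_j,B_i)\le\varepsilon\ \text{ for all }i\ne j,\qquad\text{but}\qquad\min_B\operatorname{avg}_jD_f(A_j,B)>C\varepsilon.$$

In the construction, each candidate has one exceptional eigenvector, and these vectors are nearly parallel but linearly independent. The target $A_j$ heavily penalizes a direction that is orthogonal to all of them except the $j$-th. No output can avoid all $k$ penalized directions.

**Proof.** Suppose the conclusion fails for some $k$ and $C$. We derive both conditions.

*The construction.* Let $e\in\mathbb R^k$ be a unit vector. Let $r_1,\dots,r_k$ be unit vectors in $e^\perp$ that form a regular simplex, so $r_i^\top r_j=-1/(k-1)$ for $i\ne j$. For $s\in(0,\frac12]$, define the unit vectors
$$u_j=\sqrt{1-s}\,e-\sqrt s\,r_j,\qquad\psi_j=\sqrt s\,e+\sqrt{1-s}\,r_j,\qquad v_i=\frac{\sqrt{1-s}\,e+(k-1)\sqrt s\,r_i}{\sqrt{1+k(k-2)s}}.$$
Then $\psi_j\perp u_j$. For $i\ne j$ we also have $\psi_j\perp v_i$ and $(u_j^\top v_i)^2=1/(1+k(k-2)s)\ge1-k^2s$.

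Take $x,y,z>0$ with $x$ strictly between $y$ and $z$, and set
$$B_i=x\,\mathrm{Id}+(y-x)v_iv_i^\top,\qquad A_j=x\,\mathrm{Id}+(y-x)u_ju_j^\top+(z-x)\psi_j\psi_j^\top.$$
Since $D_f(x,y)+D_f(y,x)=|x-y|\,\mu[x,y]$, identity (1) gives
$$D_f(A_j,B_i)\le\varepsilon:=D_f(z,x)+k^2s\,|x-y|\,\mu[x,y]\qquad(i\ne j).$$

Let $y'=y+s(z-y)$, $z'=z-s(z-y)$ and $h=s|z-y|$. The average $\bar A$ has the eigenvalue $y'$ on $e$, and the eigenvalue $(z'+(k-2)x)/(k-1)$ on $e^\perp$. By (4) and the convexity of $f$,
$$\min_B\operatorname{avg}_jD_f(A_j,B)\ge f(y)+f(z)-f(y')-f(z')\ge h\,\mu[y',z'].$$
Our assumption therefore implies
$$h\,\mu[y',z']\le C\,D_f(z,x)+Ck^2h\,\frac{|x-y|}{|z-y|}\,\mu[x,y].\tag{11}$$

*Choosing the eigenvalues.* Let $M=4Ck^2$. Take distinct $a,x>0$ such that $z:=x+M(x-a)$ is positive. Let $y'$ maximize $|w-a|\,\mu[w,x]$ over $w\in[a,x]$; it is an interior point. Let $y=(a+y')/2$ and $h=|y'-a|/2$, and put $s=h/|z-y|$. Then $s\le\frac12$, the point $x$ lies between $y'$ and $z'$, and $|x-y|/|z-y|\le1/M$.

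By maximality, $\mu[y,x]\le2\mu[y',x]$. The last term of (11) is thus at most $\frac12h\,\mu[y',x]$, and so $h\,\mu[y',x]\le2C\,D_f(z,x)$. Using maximality again, together with $D_f(z,x)\le|z-x|\,\mu[x,z]$, we get
$$|w-a|\,\mu[w,x]\le4CM\,|x-a|\,\mu[x,z]\qquad\text{for all }w\in[a,x].\tag{12}$$

*Condition 1.* Take $w=(a+x)/2$ in (12). It follows that extending an interval of length $l$ by $l/(2M)$ at either end multiplies its mass by at most $1+8CM$, provided that an extension of twice this size stays in $(0,\infty)$. For $0<h\le x/2$, at most $\lceil2M\rceil$ such extensions of $[x,x+h]$ cover $[x-h,x]$, and vice versa. Each is permitted, because before each step the interval lies in $[x/2,3x/2]$. This gives Condition 1.

*Condition 2.* Let $w\le y$. In (12), take $x=2y$ and let $a\downarrow0$. Then
$$\ell(w)\le w\,\mu[w,2y]\le8CM\,y\,\mu[2y,2(M+1)y]\lesssim\ell(y),$$
where the last step uses (7). ∎

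**Remark 12 (Randomization and repetition do not help).** Consider the estimator that returns a uniformly random $B_i$. For each target $A_j$, it has loss at most $\varepsilon$ with probability at least $1-1/k$. Its distribution does not depend on $j$, and every matrix has loss above $C\varepsilon$ for some $j$. So any procedure that combines its outputs fails, for some target, with probability at least $1/k$. This holds for any number of outputs, even if the procedure is randomized and knows $\varepsilon$.

**Remark 13 (Reversed relative entropy).** We have $D_{\rm vN}(B,A)=D_{\exp}(\log A,\log B)$, and $e^x$ violates Condition 1. For this function, (4) holds for every symmetric $B$. Exponentiating the matrices of Theorem 11 therefore gives a counterexample for the reversed divergence.

### 6.2 Dependence on the Margin

In metric spaces, Hsu and Sabato obtain the factor $3$ for every margin. No such bound holds here.

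**Proposition 14.** *For Stein's loss, $C_\alpha\ge\frac12+\frac1{4\alpha}$.*

**Proof.** Let $n=\lfloor(\frac12+\alpha)k\rfloor+1$ and $r=2n-k$, and work in dimension $n$. For $i\le n$, let $B_i$ be diagonal, with the value $T>1$ in the $r$ cyclically consecutive positions starting at $i$, and $1$ elsewhere. For $i>n$, let $B_i=T\,\mathrm{Id}$. Let $A_j$ be the identity with its $j$-th diagonal entry replaced by $T$. Exactly $n$ candidates have $T$ in position $j$, so
$$\Delta_W(\mathrm{Id},\alpha)\le r\log T,\qquad\Delta_W(A_j,\alpha)\le n\log T.$$

Let $P=\hat B^{-1}$ and $\phi(u)=u-1-\log u$. For diagonal $A$, Hadamard's inequality gives $D_{\rm St}(A,\hat B)\ge\sum_j\phi(A_{jj}P_{jj})$. As $T\to\infty$, the guarantee for $A_j$ forces $TP_{jj}=O(\log T)$. Hence $D_{\rm St}(\mathrm{Id},\hat B)\ge(1-o(1))\,n\log T$, and $C_\alpha\ge n/r$. Now let $k\to\infty$. ∎

## 7. Other Applications

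### 7.1 A Simple Procedure for the Von Neumann Divergence

For $D=D_{\rm vN}$, a small change to the metric selection rule suffices. Let
$$\mathrm{JS}(X,Y):=\tfrac12D\big(X,\tfrac{X+Y}2\big)+\tfrac12D\big(Y,\tfrac{X+Y}2\big).$$
We use two known facts: $\sqrt{\mathrm{JS}}$ is a metric on $\mathbb P_d$ (Virosztek, 2021; Sra, 2021), and $D$ is jointly convex (Lindblad, 1974).

> **Algorithm 2: Average the smallest ball**
>
> **input** Candidates $B_1,\dots,B_k$, margin $\alpha$.
>
> 1. Among the $\sqrt{\mathrm{JS}}$-balls centered at a candidate, find a smallest one that contains an $\alpha$-majority $I_0$.
> 2. Return $\hat B:=\operatorname{avg}_{i\in I_0}B_i$.

**Theorem 15.** *Algorithm 2 satisfies $D_{\rm vN}(A,\hat B)\le(9/\alpha)\,\Delta_W(A,\alpha)$ for every $A$.*

**Proof.** For $\gamma\in(0,1)$, let $Z=\gamma X+(1-\gamma)Y$ and $G_\gamma=\gamma D(X,Z)+(1-\gamma)D(Y,Z)$. We claim that
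$$\gamma D(A,Z)\le D(A,X)+G_\gamma.\tag{13}$$
Consider first Stein's loss in place of $D$. Since $Z\succ\gamma X$, the matrix $R^{-1}:=(X^{-1}-\gamma Z^{-1})/(1-\gamma)=X^{-1}YZ^{-1}$ is positive definite, and
$$\gamma D_{\rm St}(A,Z)+(1-\gamma)D_{\rm St}(A,R)-D_{\rm St}(A,X)=\log\det Z-\gamma\log\det X-(1-\gamma)\log\det Y.$$
The right side is $G_\gamma$ for Stein's loss, so (13) holds for that loss. Since $1/x=\int_0^\infty(x+t)^{-2}dt$, we have $D_{\rm vN}(A,B)=\int_0^\infty D_{\rm St}(A+t\,\mathrm{Id},B+t\,\mathrm{Id})\,dt$, and (13) follows by integration. Also, $G_\gamma$ is nonnegative and concave in $\gamma$, so $G_\gamma\le2G_{1/2}=2\,\mathrm{JS}(X,Y)$.

Let $\varepsilon=\Delta_W(A,\alpha)$ be attained on $I$. By (4), $\mathrm{JS}(A,B_i)\le\varepsilon/2$ for $i\in I$. The chosen ball therefore has radius at most $\sqrt{2\varepsilon}$, and $\mathrm{JS}(B_i,B_j)\le8\varepsilon$ for $i,j\in I_0$.

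Let $X$ and $Y$ be the averages of the candidates in $I_0\cap I$ and $I_0\setminus I$, and let $\gamma=|I_0\cap I|/|I_0|>2\alpha$. Joint convexity gives $D(A,X)\le\varepsilon$, which settles the case $\gamma=1$. Otherwise it also gives $\mathrm{JS}(X,Y)\le8\varepsilon$, and (13) yields $D(A,\hat B)\le17\varepsilon/(2\alpha)$. ∎

An average of quantum states is a state. Thus any tomography algorithm that achieves relative entropy $\varepsilon$ with probability $2/3$ can be boosted by independent repetition and classical post-processing, with a loss factor that does not depend on the dimension.

### 7.2 Covariance Estimation with Heavy Tails

The next bound uses one moment of order above two, and no bound on the smallest eigenvalue.

**Corollary 16.** *Let $\Sigma=\mathbb E[xx^\top]\in\mathbb P_d$, and suppose $\mathbb E\|x\|_2^{2r}\le m^r$ for known $r>1$ and $m$. Given $n\ge k:=\lceil72\log(1/\delta)\rceil$ independent copies of $x$, one can compute $\hat\Sigma$ such that, with probability at least $1-\delta$,*
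$$D_{\rm vN}(\Sigma,\hat\Sigma)\le\frac{324\,r}{r-1}\,m\Big(\frac{dk}n\Big)^{1-1/r}.$$

**Proof.** Use $k$ groups of size $l=\lfloor n/k\rfloor$. On each group form the matrix analogue of Laplace's add-one estimator,
$$B=\frac1{l+1}\Big(\lambda\,\mathrm{Id}+\sum_{i=1}^lx_ix_i^\top\Big),\qquad\lambda=m\Big(\frac{l+1}d\Big)^{1/r}.$$
Let $x$ be a fresh copy, and let $S$ be the empirical second moment of $x_1,\dots,x_l,x$. Then $S\preceq\max\{1,\|x\|_2^2/\lambda\}\,B$. Jensen's inequality, exchangeability and the operator monotonicity of the logarithm give
$$\operatorname{tr}[\Sigma\log\Sigma]\le\mathbb E\operatorname{tr}[S\log S]=\mathbb E[x^\top(\log S)x]\le\mathbb E\operatorname{tr}[\Sigma\log B]+\mathbb E\Big[\|x\|_2^2\log_+\frac{\|x\|_2^2}\lambda\Big].$$
Here $\log S$ is taken on the range of $S$, which contains $x$. Since $\log_+u\le u^{r-1}/(r-1)$,
$$\mathbb E\,D_{\rm vN}(\Sigma,B)\le\frac{\lambda d}{l+1}+\frac{m^r\lambda^{1-r}}{r-1}\le\frac r{r-1}\,m\Big(\frac{dk}n\Big)^{1-1/r}.$$
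Apply Markov's inequality, (6), and Theorem 15 with $\alpha=1/12$. ∎

### 7.3 Predicting Matrices without a Metric

Suppose $k$ predictors map an input $\xi$ to matrices $B_i(\xi)$, and the target is $A(\xi)$. Assume that Conditions 1 and 2 hold, and that $\mathbb E\,D_f(A(\xi),B_i(\xi))\le\varepsilon$ on an $\alpha$-majority. Combine the predictions separately at each $\xi$, choosing minimizers measurably. The right side of (5) is linear in the losses, so
$$\mathbb E\,D_f(A(\xi),\hat B(\xi))\le C\varepsilon/\alpha.$$
This extends the median-of-predictions guarantee of Hsu and Sabato to matrix outputs. For example, let $A(\xi)$ be the conditional covariance of a centered response. The expected Stein's loss is then twice the excess Gaussian negative log-likelihood, whatever the distribution of the response.

## 8. Conclusion

For commuting candidates, every spectral Bregman loss has a median. For general candidates, a dimension-free substitute exists exactly when the loss is locally symmetric and does not give small eigenvalues disproportionate weight.

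We have not optimized the constants, and we claim polynomial running time only for Algorithm 2. Algorithm 1 searches up to $2^k$ subsets, and the general construction merges countably many of its outputs. A further difference from the commuting case is that our output depends on the loss. Whether a single matrix can serve all the admissible losses at once remains open.

## References

- A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. *JMLR*, 6, 2005.
- A. Beurling and L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Mathematica*, 96, 1956.
- D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, 22, 2021.
- S. T. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. *Quantum*, 8, 2024. arXiv:2305.18519.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016. arXiv:1307.1827.
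- J. Kim, J. Park and A. Bhattacharya. Robust estimation in metric spaces: achieving exponential concentration with a Fréchet median. arXiv:2504.14161, 2025.
- B. Kulis, M. Sustik and I. S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *JMLR*, 10, 2009.
- G. Lindblad. Expectations and entropy inequalities for finite quantum systems. *Communications in Mathematical Physics*, 39, 1974.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21, 2015.
- A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Ono and L. Peng. Towards a median signal detector through the total Bregman divergence and its robustness analysis. arXiv:2205.04156, 2022.
- P. J. Rousseeuw. Least median of squares regression. *JASA*, 79, 1984.
- S. Sra. Positive definite matrices and the S-divergence. *Proceedings of the AMS*, 144, 2016. Extended version: arXiv:1110.1773.
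- S. Sra. Metrics induced by Jensen–Shannon and related divergences on positive definite matrices. *Linear Algebra and its Applications*, 616, 2021. arXiv:1911.02643.
- D. Virosztek. The metric property of the quantum Jensen–Shannon divergence. *Advances in Mathematics*, 380, 2021. arXiv:1910.10447.
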